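# Exceptional Step Sizes for Viscosity Approximation on Bounded Sets without a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klin-eam and Suantai proved strong convergence of a projected viscosity method, assuming that a fixed point problem and a variational inequality have a common solution. We study how far this assumption can be dropped when the domain is bounded. Let $\alpha_n$ be the viscosity weights and let the step sizes $\lambda_n$ tend to $\lambda$. Under the original control conditions, $\lambda_n-\lambda=O(\alpha_n)$ gives strong convergence for all but countably many admissible $\lambda$. With any tolerance of larger order, it can fail for every $\lambda$. For monotone step sizes and regular weights, such as $\alpha_n=(n+2)^{-s}$ with $0<s\le1$, the tolerance $O(\sqrt{\alpha_n})$ suffices for almost every $\lambda$, and this is again optimal. In the same setting, with tolerance $O(\alpha_n^{1/(1+d)})$ and $0<d\le1$, the sets of values $\lambda$ on which strong convergence can fail are exactly the sets of zero $d$-dimensional Hausdorff measure. The optimality statements are proved by examples in $\ell^2$.

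## 1. Introduction

Many iterative methods look for a point that solves two problems at once. Their convergence theorems usually assume that such a point exists, although this is hard to check and the methods can be run without it.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Let $S:C\to C$ be nonexpansive, with fixed point set $F(S)$. Let $B:C\to H$ be *$\beta$-inverse-strongly monotone*, that is, $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$. Write $VI(C,B)$ for the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$, and put

$$T_\lambda=SP_C(I-\lambda B),\qquad 0<\lambda<2\beta .$$

Let $f:C\to C$ be a contraction with coefficient $\alpha\in(0,1)$. Let $A$ be a linear operator with $\|A\|=1$ and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$, and let $0<\gamma<\bar\gamma/\alpha$.

In 2000, Moudafi [1] used a contraction to select a fixed point of $S$. In 2006, Marino and Xu [2] added the operator $A$ to his method. Iiduka and Takahashi [3] and Chen et al. [4] used the mappings $T_{\lambda_n}$ to approximate points of $\Omega=F(S)\cap VI(C,B)$. In 2009, Klin-eam and Suantai [5] combined these methods into

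$$x_0\in C,\qquad x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)T_{\lambda_n}x_n\big).\tag{1.1}$$

Here $\alpha_n\in(0,1)$, the $\lambda_n$ lie in a compact subinterval of $(0,2\beta)$, and

$$\text{C1: }\alpha_n\to0,\quad \text{C2: }\sum\alpha_n=\infty,\quad \text{C3: }\sum|\alpha_{n+1}-\alpha_n|<\infty,\quad \text{C4: }\sum|\lambda_{n+1}-\lambda_n|<\infty .$$

They proved that $\{x_n\}$ converges strongly if $\Omega\neq\emptyset$.

In this paper $C$ is **bounded**, and $\Omega$ may be empty. Each $T_\lambda$ is nonexpansive, so $F(T_\lambda)$ is nonempty, closed and convex. Since $A-\gamma f$ is Lipschitz and strongly monotone, there is a unique $q_\lambda\in F(T_\lambda)$ such that

$$\langle (A-\gamma f)q_\lambda,\,p-q_\lambda\rangle\ge0\qquad\forall p\in F(T_\lambda).\tag{1.2}$$

By C4 the step sizes have a limit $\lambda$, and the natural candidate for $\lim x_n$ is $q_\lambda$. If $\Omega\ne\emptyset$, then $F(T_\lambda)=\Omega$, and $q_\lambda$ is the limit found in [5]. Otherwise $q_\lambda$ may depend discontinuously on $\lambda$.

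The known way to handle this situation is to treat $\lambda_n-\lambda$ as an error. Xu's lemma [6] then gives $x_n\to q_\lambda$ provided that

$$\sum|\lambda_n-\lambda|<\infty\quad\text{or}\quad\lambda_n-\lambda=o(\alpha_n);\tag{1.3}$$

see [7] for perturbed schemes of this type. Fest et al. [8] use the same summability condition for an unanchored continuation method. Compositions without a common fixed point were studied for fixed parameters in [9], and for relaxation parameters tending to zero in [10].

For a prescribed $\lambda$, one cannot replace $o$ by $O$ in (1.3). Take $C=[-1,1+2\beta]$, $Sx=P_{[-1,1]}(x-\lambda)$, $B\equiv-1$, $A=I$, $f=0$ and $\lambda_n=\lambda+\alpha_n/2$ for large $n$. Then $x_n\to1/2$, while $q_\lambda=0$.

We show that such values of $\lambda$ are rare, and we determine how rare. Call $\{\alpha_n\}$ *regular* if it is nonincreasing, tends to $0$, and

$$L:=\sup_n\,(1/\alpha_{n+1}-1/\alpha_n)<\infty .$$

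Regular weights satisfy C1–C3 and include $(n+2)^{-s}$ for $0<s\le1$. For bounded $C$ we prove the following.

1. Under C1–C4, the condition $\lambda_n-\lambda=O(\alpha_n)$ gives $x_n\to q_\lambda$ for all but countably many $\lambda$. If $\delta_n/\alpha_n\to\infty$, the tolerance $|\lambda_n-\lambda|\le\delta_n$ allows strong convergence to fail for every $\lambda$.
2. For regular weights and monotone $\{\lambda_n\}$, the condition $\lambda_n-\lambda=O(\sqrt{\alpha_n})$ gives $x_n\to q_\lambda$ for almost every $\lambda$. If $\delta_n/\sqrt{\alpha_n}\to\infty$, the tolerance $\delta_n$ allows failure for every $\lambda$.
3. For regular weights, monotone $\{\lambda_n\}$ and $0<d\le1$, the exceptional set for the tolerance $O(\alpha_n^{1/(1+d)})$ has zero Hausdorff measure $\mathcal H^d$. Conversely, every $\mathcal H^d$-null subset of $(0,2\beta)$ lies in such an exceptional set.

Each negative statement is witnessed by one set of data in $\ell^2$ that serves all the values of $\lambda$ concerned. We know of no earlier results of this kind for viscosity methods.

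The statements are modelled on the theory of tangential boundary limits, in particular on Littlewood [11] and Nagel, Rudin and Shapiro [12]. Using a monotone function to select good parameters is the idea of Struwe's monotonicity trick [13]. In convex minimization such a function is supplied by the derivative of the optimal value. Here there is no objective function, and Lemma 2.4 constructs a substitute. The moving line in Lemma 2.7 is suggested by Moreau's sweeping process [14].

## 2. Preliminaries

Fix $\beta>0$. A *problem* is a tuple $(H,C,S,B,A,f,\gamma)$ as above, with $C$ bounded. Step sizes and their limits always lie in $(0,2\beta)$. We say that (1.1) *diverges* if there is no $x_0$ for which it converges strongly. The letter $K$ denotes constants that may change from line to line.

Under C2 we split the indices into consecutive *blocks* $I_k=\{n_k,\dots,n_{k+1}-1\}$ with $1\le\sum_{n\in I_k}\alpha_n\le2$. For regular weights, $\alpha_n/\alpha_{n+1}\le1+L\alpha_n$. Hence $\alpha_n\ge e^{-2L}\alpha_{n_k}$ on $I_k$, and

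$$\#I_k\le 2e^{2L}/\alpha_{n_k}.\tag{2.1}$$

The first three lemmas are known.

**Lemma 2.1** (see [6]). *Let $u_n,v_n,w_n\ge0$ and $\sigma_n\in[0,1]$ satisfy $u_{n+1}\le(1-\sigma_n)u_n+\sigma_nv_n+w_n$. If $\sum\sigma_n=\infty$ and $\sum w_n<\infty$, then $\limsup u_n\le\limsup v_n$.*

**Lemma 2.2** (see [15]). *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3** (see [16, Theorem 6.9]). *Let $\nu$ be a finite Borel measure on $\mathbb R$, let $d>0$, and put $\Theta(\lambda)=\limsup_{r\to0}r^{-d}\nu([\lambda-r,\lambda+r])$. Then $\Theta<\infty$ $\mathcal H^d$-almost everywhere. If $Y$ is a Borel set with $\nu(Y)=0$, then $\Theta=0$ $\mathcal H^d$-almost everywhere on $Y$.*

We also use two elementary facts. If $\phi$ is proper, convex and lower semicontinuous, then $\operatorname{prox}_\phi$ is firmly nonexpansive [15], and $z=\operatorname{prox}_\phi x$ satisfies

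$$\|z-y\|^2+2(\phi(z)-\phi(y))\le\|x-y\|^2\qquad\forall y\in\operatorname{dom}\phi.\tag{2.2}$$

Next, the derivative of $(y,w)\mapsto w\cos y$ has norm at most $1$ when $|w|\le1$. So for every $1$-Lipschitz $h:\mathbb R\to\mathbb R$,

$$(s,w)\mapsto w\cos h(s)\ \text{ is nonexpansive on }\ \mathbb R\times\{w\in\mathbb C:|w|\le1\}.\tag{2.3}$$

The next two lemmas are the basis of the convergence theorem.

**Lemma 2.4.** *For every problem and every $[a,b]\subset(0,2\beta)$ there is a nondecreasing function $V:[a,b]\to\mathbb R$ with the following property. If $a\le s<t\le b$, $\theta\in[0,1]$, $\mu=(1-\theta)s+\theta t$ and $p=(1-\theta)q_s+\theta q_t$, then*

$$\|T_\mu x-p\|^2\le\|x-p\|^2+\min\{\mu-s,\,t-\mu\}\,(V(t)-V(s))\qquad\forall x\in C.\tag{2.4}$$

*Proof.* Put $c=a(2\beta-b)/2$. For any $s,\mu\in[a,b]$ we have

$$\|T_\mu x-q_s\|\le\|x-q_s-s(Bx-Bq_s)+(s-\mu)Bx\| .$$

Inverse-strong monotonicity gives

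$$\|x-q_s-s(Bx-Bq_s)\|^2\le\|x-q_s\|^2-2c\|Bx-Bq_s\|^2.$$

Since $B$ is bounded on $C$, expanding the square and using Young's inequality yields a constant $K_0$ such that

$$\|T_\mu x-q_s\|^2-\|x-q_s\|^2\le-c\|Bx-Bq_s\|^2+2(s-\mu)\langle x-q_s,Bx\rangle+K_0(s-\mu)^2.\tag{2.5}$$

For $s<t$ define

$$D(s,t)=2\langle q_s-q_t,Bq_s\rangle+K_0(t-s).$$

Apply (2.5) with $(s,\mu,x)$ replaced by $(t,s,q_s)$. The left side vanishes, so

$$c\|Bq_t-Bq_s\|^2\le(t-s)D(s,t).\tag{2.6}$$

In particular, $D\ge0$.

Let $t_0<\dots<t_m$ be points of $[a,b]$ and put $\Sigma=\sum_jD(t_{j-1},t_j)$. We have

$$\langle q_s-q_t,Bq_s\rangle=\langle q_s,Bq_s\rangle-\langle q_t,Bq_t\rangle+\langle q_t,Bq_t-Bq_s\rangle .$$

Summing this identity, and then using (2.6) and the Cauchy–Schwarz inequality, we get

$$\Sigma\le K+K\sum_j\|Bq_{t_j}-Bq_{t_{j-1}}\|\le K+K\sqrt{(b-a)\Sigma/c}.$$

Thus $\Sigma$ is bounded independently of the points. Let $V_0(t)$ be the supremum of $\Sigma$ over all partitions of $[a,t]$, with $V_0(a)=0$. Then $0\le D(s,t)\le V_0(t)-V_0(s)$.

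Now let $\mu$ and $p$ be as in the statement, and let $R=\operatorname{diam}C$. The left side of (2.5) is affine in $q_s$. Adding (2.5) for $s$ and for $t$, with weights $1-\theta$ and $\theta$, gives

$$\begin{aligned}\|T_\mu x-p\|^2-\|x-p\|^2&\le-c(1-\theta)\|Bx-Bq_s\|^2+\theta(1-\theta)(t-s)\big[2\langle q_s-q_t,Bx\rangle+K_0(t-s)\big]\\&\le-c(1-\theta)\|Bx-Bq_s\|^2+\theta(1-\theta)(t-s)\big[D(s,t)+2R\|Bx-Bq_s\|\big]\\&\le\theta(1-\theta)(t-s)\big[D(s,t)+R^2(t-s)/c\big].\end{aligned}$$

Since $\theta(1-\theta)(t-s)\le\min\{\mu-s,t-\mu\}$, we may take $V(t)=V_0(t)+R^2t/c$. □

**Lemma 2.5.** *Assume C1–C4 and $\lambda_n\to\lambda$. Suppose that for every $\varepsilon>0$ and all sufficiently large $k$ there are $p_n\in C$ and $e_n\ge0$, $n\in I_k$, such that $\|T_{\lambda_n}x-p_n\|^2\le\|x-p_n\|^2+e_n$ for all $x\in C$ and*

$$\max_{n\in I_k}\|p_n-q_\lambda\|+\sum_{n,n+1\in I_k}\|p_{n+1}-p_n\|+\sum_{n\in I_k}e_n\le\varepsilon .\tag{2.7}$$

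*Then $x_n\to q_\lambda$ strongly.*

*Proof.* Put $q=q_\lambda$, $G=A-\gamma f$, $\kappa=\bar\gamma-\gamma\alpha$ and $z_n=T_{\lambda_n}x_n$. Since $\|I-\alpha_nA\|^2\le1-2\bar\gamma\alpha_n+\alpha_n^2$, for large $n$ we have

$$\|x_{n+1}-x_n\|\le(1-\kappa\alpha_n/2)\|x_n-x_{n-1}\|+K|\alpha_n-\alpha_{n-1}|+K|\lambda_n-\lambda_{n-1}| .$$

By Lemma 2.1, $x_{n+1}-x_n\to0$. Also $\|x_{n+1}-z_n\|\le K\alpha_n$. Hence $x_n-z_n\to0$ and $x_n-T_\lambda x_n\to0$. Lemma 2.2 and (1.2) give $\liminf\langle Gq,x_n-q\rangle\ge0$. As $G$ is $\kappa$-strongly monotone,

$$\langle Az_n-\gamma f(x_n),z_n-q\rangle=\langle Gx_n,x_n-q\rangle+o(1)\ge\kappa\|x_n-q\|^2-o(1).$$

For large $k$ and $n\in I_k$ it follows that

$$\begin{aligned}\|x_{n+1}-p_n\|^2&\le\|z_n-p_n\|^2-2\alpha_n\langle Az_n-\gamma f(x_n),z_n-p_n\rangle+K\alpha_n^2\\&\le(1-2\kappa\alpha_n)\|x_n-p_n\|^2+e_n+K\varepsilon\alpha_n,\end{aligned}$$

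with $K$ independent of $\varepsilon$. Replacing $p_n$ by $p_{n+1}$ on the left costs at most $K\|p_{n+1}-p_n\|$. Iterating over the block and using (2.7), we obtain

$$\|x_{n_{k+1}}-q\|^2\le e^{-2\kappa}\|x_{n_k}-q\|^2+K\varepsilon,\qquad\max_{n\in I_k}\|x_n-q\|^2\le\|x_{n_k}-q\|^2+K\varepsilon .$$

So $\limsup\|x_n-q\|^2\le K\varepsilon$ for every $\varepsilon>0$. □

Our counterexamples are assembled from pieces in $\mathbb R^3=\mathbb R\times\mathbb C$. A *component* is a triple $(U,g,p)$, where $U:\mathbb R^3\to\mathbb R^3$ is nonexpansive, $g\in\mathbb R^3$, and $p:[0,2\beta]\to\mathbb R^3$ is a Lipschitz curve with

$$U(p(\mu)+\mu g)=p(\mu).$$

Given $\{\alpha_n\}$ and $\{\lambda_n\}$, we call the component *excited after time $N$* if no sequence $\{z_n\}$ satisfies

$$\|z_n\|\le\tfrac12,\qquad z_{n+1}=U\big((1-\alpha_n)z_n+\lambda_{n+1}g\big)\qquad(n\ge N).\tag{2.8}$$

**Lemma 2.6.** *Let $(U_i,g_i,p_i)$, $i\in\mathbb N$, be components with $\sum\|g_i\|^2<\infty$ and $R^2:=\sup_\mu\sum\|p_i(\mu)\|^2<\infty$. There is a problem in $\ell^2$, with $A=I$, $\gamma=1$, $f=0$ and $B$ constant, that has the following property. If C1–C4 hold and, for every $N$, infinitely many components are excited after time $N$, then (1.1) diverges.*

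*Proof.* Let $H$ be the Hilbert sum of the spaces $\mathbb R^3$, and put $g=(g_i)$ and $U=\bigoplus U_i$. The mapping $U$ sends $(p_i(0))$ to itself, so it is a nonexpansive mapping of $H$ into $H$. Let $D$ and $C$ be the closed balls about $0$ of radii $2R+1$ and $2R+1+2\beta\|g\|$. Put $S=P_DU$ and $B\equiv-g$.

For $n\ge1$ we have $x_n\in D$, so $x_n+\lambda_ng\in C$. With $z_n=U(x_n+\lambda_ng)$, the scheme becomes

$$x_{n+1}=(1-\alpha_n)P_Dz_n=(1-\alpha_n')z_n,\qquad\text{where }\alpha_n\le\alpha'_n<1 .$$

In the $i$th coordinate, $u_n=\|x_n^i-p_i(\lambda_n)\|$ therefore satisfies

$$u_{n+1}\le(1-\alpha_n')u_n+\alpha_n'\|p_i(\lambda_n)\|+\|p_i(\lambda_{n+1})-p_i(\lambda_n)\|.\tag{2.9}$$

By C4 and Lemma 2.1, $\limsup_n\|x_n^i\|\le2\|p_i(\lambda)\|$, where $\lambda=\lim\lambda_n$.

Suppose that $x_n\to x$ strongly. Then $\|x\|\le2R$ and $P_Dz_n\to x$. So there is $N$ such that $P_Dz_n=z_n$ and $\|z_n-x\|\le1/4$ for $n\ge N$. All but finitely many $i$ satisfy $\|x^i\|\le1/4$, and for these the sequence $\{z_n^i\}$ satisfies (2.8). This contradicts the hypothesis. □

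In the next component, the iterates are attracted to a line tangent to a circle of small radius $\varepsilon$. As the step size decreases, the line turns and drives the iterates outward along an involute of the circle. For $Q=[c,c+\rho]$ put $Q^*=[c-2\rho,c+3\rho]$.

**Lemma 2.7.** *For each $\varepsilon\in(0,1)$ there is $\Lambda=\Lambda(\varepsilon)\ge1$ with the following property. Let $Q=[c,c+\rho]$ and $0<\Lambda\Delta\le\min\{1,\rho\}$. Then there is a component, with $U$ firmly nonexpansive, such that*

$$\|g\|^2\le\Lambda\Delta/\rho,\qquad\|p(\mu)\|^2\le\|g\|^2+\varepsilon^2\mathbf 1_{Q^*}(\mu).\tag{2.10}$$

*This component is excited after time $N$ whenever there are $N\le N_1<N_2$ such that $\lambda_{N_1},\dots,\lambda_{N_2}\in[c,c+2\rho]$ and*

$$0\le\lambda_n-\lambda_{n+1}\le\rho\Delta\ \ (N_1\le n<N_2),\qquad\lambda_{N_1}-\lambda_{N_2}\ge\frac\rho4,\qquad\sum_{N_1\le n<N_2}\alpha_n\le\frac1\varepsilon.\tag{2.11}$$

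*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-2,3]$ and equals $1$ on $[0,2]$. Put $m=200/\varepsilon^2$ and

$$\psi(t,w)=\chi(t)\big(\operatorname{Re}(we^{\mathrm imt})-\varepsilon\chi(t)\big)^2 .$$

Choose $\Gamma=\Gamma(\varepsilon)\ge1$ with $|\partial_t^2\psi|\le\Gamma$ for $|w|\le2$. Let $h$ be a primitive of $\Gamma\max\{-3,\min\{t,3\}\}$. Then $\psi(\cdot,w)-h$ is concave for $|w|\le2$. Set

$$\Lambda=\frac{12m\Gamma}\varepsilon,\qquad\eta=\frac{4m\Delta}\varepsilon,\qquad\xi=\sqrt{\frac{\Lambda\Delta}\rho},\qquad g=(\xi,0),\qquad\sigma(t)=\frac{\eta h'(t)}{\xi\rho}.$$

Then $\eta\le1$, the function $\sigma$ is nondecreasing, and $|\sigma|\le\xi\le1$. Define

$$\phi(s,w)=\sup_{t\in\mathbb R}\big\{\xi(c+\rho t)s-\eta h(t)+\eta\psi(t,w)\big\}\qquad(|w|\le2),$$

and $\phi=+\infty$ for $|w|>2$. This function is convex and lower semicontinuous.

Let $\mu=c+\rho t$ and $\phi_\mu=\phi-\mu\langle g,\cdot\rangle$. By definition, $\phi_\mu(s,w)\ge-\eta h(t)+\eta\psi(t,w)$. Suppose that $|v|\le2$ and $\psi(t,v)=0$. Then $\partial_t\psi(t,v)=0$, because $\psi\ge0$. So at $y=(\sigma(t),v)$ the concave function under the supremum is stationary at $t$, and $\phi_\mu(y)=-\eta h(t)$. In particular, $\phi$ is proper.

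Put $U=\operatorname{prox}_\phi$. Since $U(x+\mu g)=\operatorname{prox}_{\phi_\mu}x$, inequality (2.2) gives

$$\|z-y\|^2+2\eta\psi(t,w)\le\|x-y\|^2\qquad\text{for }z=(s,w)=U(x+\mu g).\tag{2.12}$$

Taking $x=y$ shows that $p(\mu)=(\sigma(t),\varepsilon\chi(t)e^{-\mathrm imt})$ completes a component satisfying (2.10).

Now suppose that (2.11) holds and that $z_n=(s_n,w_n)$ satisfies (2.8). For $N_1\le n\le N_2$ write $\lambda_n=c+\rho t_n$, so that $\chi(t_n)=1$, and put

$$\theta_n=-mt_n,\quad v_n=(\varepsilon-\mathrm i)e^{\mathrm i\theta_n},\quad y_n=(\sigma(t_n),v_n),\quad r_n=\operatorname{Re}(w_ne^{-\mathrm i\theta_n})-\varepsilon .$$

Then $\psi(t_n,v_n)=0$, $\psi(t_n,w_n)=r_n^2$ and $\|y_n\|^2\le3$. The numbers $u_n=\|z_n-y_n\|^2+\eta r_n^2$ lie in $[0,8]$. By (2.12) and convexity of the squared norm,

$$u_{n+1}\le\|(1-\alpha_n)z_n-y_{n+1}\|^2\le\|z_n-y_{n+1}\|^2+3\alpha_n .\tag{2.13}$$

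The increment $\vartheta_n=\theta_{n+1}-\theta_n$ lies in $[0,\varepsilon\eta/4]$. The difference $v_{n+1}-v_n$ is within $\vartheta_n^2$ of $\vartheta_n(1+\mathrm i\varepsilon)e^{\mathrm i\theta_n}$. Moreover, since $|w_n|\le1/2$,

$$\langle w_n,(1+\mathrm i\varepsilon)e^{\mathrm i\theta_n}\rangle=r_n+\varepsilon+\varepsilon\operatorname{Im}(w_ne^{-\mathrm i\theta_n})\ge r_n+\varepsilon/2 .$$

As $|v_{n+1}|=|v_n|$, we obtain

$$\begin{aligned}|w_n-v_{n+1}|^2-|w_n-v_n|^2&\le-\varepsilon\vartheta_n-2r_n\vartheta_n+\vartheta_n^2\\&\le-\varepsilon\vartheta_n+\eta r_n^2+2\vartheta_n^2/\eta\le-\varepsilon\vartheta_n/2+\eta r_n^2 .\end{aligned}$$

Together with (2.13), this gives

$$u_{n+1}\le u_n-\varepsilon\vartheta_n/2+3|\sigma(t_{n+1})-\sigma(t_n)|+3\alpha_n .$$

Sum over $N_1\le n<N_2$. The monotone sequence $\sigma(t_n)$ has variation at most $2$, and $\sum\vartheta_n\ge m/4$. Hence $u_{N_2}\le8-25/\varepsilon+6+3/\varepsilon<0$, which is impossible. □

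## 3. Main Results

We first prove the convergence theorem and then show that it is optimal.

**Theorem 3.1.** *Fix a problem, so that $C$ is bounded and $\Omega$ may be empty, and let $\{x_n\}$ be given by (1.1).*

*(i) For all but countably many $\lambda\in(0,2\beta)$, we have $x_n\to q_\lambda$ strongly whenever C1–C4 hold and $\lambda_n-\lambda=O(\alpha_n)$.*

*(ii) Let $0<d\le1$. For $\mathcal H^d$-almost every $\lambda\in(0,2\beta)$, we have $x_n\to q_\lambda$ strongly whenever $\{\alpha_n\}$ is regular, $\{\lambda_n\}$ is monotone and $\lambda_n-\lambda=O(\alpha_n^{1/(1+d)})$.*

*The exceptional sets do not depend on $x_0$, $\{\alpha_n\}$ or $\{\lambda_n\}$.*

*Proof.* It suffices to treat $\lambda\in(a,b)$ for a fixed $[a,b]\subset(0,2\beta)$. Take $V$ from Lemma 2.4 and let $Z$ be its countable set of discontinuities. Given finitely many *nodes* in $[a,b]$, let $p(\mu)$ equal $q_\mu$ at the nodes and be affine between them. We shall apply Lemma 2.5 with $p_n=p(\lambda_n)$ and with $e_n$ the error term in (2.4).

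(i) Let $\lambda\notin Z$ and $|\lambda_n-\lambda|\le M\alpha_n$. Use the nodes $\lambda-\rho$, $\lambda$ and $\lambda+\rho$. For large $k$,

$$\sum_{n\in I_k}e_n\le2M\big(V(\lambda+\rho)-V(\lambda-\rho)\big),$$

which is at most $\varepsilon/2$ if $\rho$ is small. For this fixed $\rho$ the function $p$ is Lipschitz. So, by C4, the other two terms of (2.7) tend to $0$ as $k\to\infty$.

(ii) First, we choose the good values of $\lambda$. Fix $x_0$ and take $\alpha_n=1/(n+2)$. Lemma 2.5, with $p_n=q_\mu$ and $e_n=0$, shows that the iterates with constant step $\mu$ converge to $q_\mu$. Each iterate is continuous in $\mu$. Thus $\mu\mapsto q_\mu$ is a pointwise limit of continuous functions.

Let $\nu$ be the Stieltjes measure of $V$ on $(a,b)$. By Egorov's theorem and inner regularity, there are compact sets $P_j\subset(a,b)\setminus Z$ such that the restriction of $\mu\mapsto q_\mu$ to each $P_j$ is continuous and

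$$Y=(a,b)\setminus\Big(Z\cup\bigcup_jP_j\Big)$$

is $\nu$-null. Apply Lemma 2.3 to $\nu$ and the null set $Y$. Apply it also to the restriction of $\nu$ to $\mathbb R\setminus P_j$ and its null set $P_j$. It follows that $\mathcal H^d$-almost every $\lambda\in(a,b)$ belongs to a compact set $P$, disjoint from $Z$, such that $q_\mu$ is continuous relative to $P$ and

$$\nu([\lambda-r,\lambda+r])=O(r^d),\qquad\nu([\lambda-r,\lambda+r]\setminus P)=o(r^d)\qquad(r\to0).\tag{3.1}$$

Here $P$ is one of the $P_j$, or $P=\{\lambda\}$ if $\lambda\in Y$.

Next, fix such $\lambda$ and $P$, and sequences as in the statement. By symmetry we may assume that $\{\lambda_n\}$ is nonincreasing, with $\lambda_n-\lambda\le M\alpha_n^{1/(1+d)}$. Put $r=M\alpha_{n_k}^{1/(1+d)}$. Then $\lambda_n\in[\lambda,\lambda+r]$ on $I_k$, and $\#I_k\le Kr^{-1-d}$ by (2.1).

Fix an integer $m\ge2$. For large $k$ choose $t^*\in[\lambda+mr,\lambda+2mr]\setminus Z$, and cut $[\lambda,t^*]$ into $2m^2$ equal closed cells. As nodes take $t^*$, together with the least and greatest points of $P$ in each cell that meets $P$. There are at most $4m^2+1$ nodes, and $\lambda$ is one of them.

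Let $s<t$ be consecutive nodes with $\lambda_n\in[s,t]$. Neither lies in $Z$, so $V(t)-V(s)=\nu((s,t))$. If $(s,t)$ meets $P$, then $s$ and $t$ lie in one cell. In that case $t-s\le r/m$, and

$$e_n\le(r/m)\,\nu([\lambda,\lambda+2r])\le Kr^{1+d}/m .$$

If $(s,t)$ does not meet $P$, then

$$e_n\le r\,\nu([\lambda,\lambda+2mr]\setminus P)=o(r^{1+d}).$$

Thus $\sum_{n\in I_k}e_n\le K/m+o(1)$ as $k\to\infty$, with $K$ independent of $m$.

Finally, we estimate the variation of $p$ on $[\lambda,\lambda+r]$. The segments with both nodes in $P$ contribute $o(1)$ in total, because their number is bounded and $q_\mu$ is continuous relative to $P$. Only the last segment $[s,t^*]$ remains. At most a fraction $1/m$ of it lies in $[\lambda,\lambda+r]$, so it contributes at most $(\operatorname{diam}C)/m$.

Since $p(\lambda)=q_\lambda$ and $\{\lambda_n\}$ is monotone, this variation bounds each of the first two terms of (2.7). The left side of (2.7) is therefore at most $K/m+o(1)$. As $m$ is arbitrary, Lemma 2.5 applies. □

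Neither the size of the exceptional set in (ii) nor the limiting order $\sqrt{\alpha_n}$ can be improved.

**Theorem 3.2.** *Let $\{\alpha_n\}$ be regular.*

*(i) Let $0<d\le1$ and let $E\subset(0,2\beta)$ satisfy $\mathcal H^d(E)=0$. There is a problem in $\ell^2$ such that, for every $\lambda\in E$, the scheme (1.1) diverges for some nonincreasing sequence $\lambda_n=\lambda+O(\alpha_n^{1/(1+d)})$.*

*(ii) Let $\delta_n>0$ and $\delta_n/\sqrt{\alpha_n}\to\infty$. There is a problem in $\ell^2$ such that, for every $\lambda\in(0,2\beta)$, the scheme (1.1) diverges for some nonincreasing sequence $\lambda_n\to\lambda$ with $\lambda_n-\lambda\le\delta_n$.*

*Proof.* For $j\ge1$ put $\varepsilon_j=2^{-j}$ and $\Lambda_j=\Lambda(\varepsilon_j)$. We choose a family $\mathcal Q_j$ of closed intervals and a number $\Delta_Q$ for each $Q\in\mathcal Q_j$.

For (i), we may assume $E\neq\emptyset$. Cover $E$ by open intervals $J$ with $\sum|J|^d$ as small as we wish. Since $d\le1$, passing to the connected components of their union does not increase this sum. So we may assume that the $J$ are disjoint.

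Subdivide each $J$ as follows. After an affine change of variable making $J=(0,2)$, take the intervals $[(3/4)^{l+1},(3/4)^l]$, $l\ge0$, and their reflections about $1$. These intervals $Q$ cover $J$ and satisfy $\sum|Q|^d\le K|J|^d$, where $K$ depends only on $d$. Each $Q^*$ lies in $J$, and each point lies in at most $14$ of the $Q^*$. We thus obtain a cover $\mathcal Q_j$ of $E$ with

$$\Lambda_j\sum_{Q\in\mathcal Q_j}|Q|^d\le2^{-j},\qquad\sum_{Q\in\mathcal Q_j}\mathbf 1_{Q^*}\le14.\tag{3.2}$$

Put $\Delta_Q=|Q|^{1+d}$.

For (ii), let $\mathcal Q_j$ divide $[0,2\beta]$ into intervals of equal length $\rho_j\le2^{-j}$, and put $\Delta_Q=2^{-j}\rho_j^2/\Lambda_j$. The inequality $\delta_n^2\ge2^j\Lambda_j(1+3L)\alpha_n$ fails for only finitely many $n$. Take $\rho_j$ smaller than $\delta_n$ for each of these $n$. Then, for all $n$,

$$\alpha_n\ge\Delta_Q/(1+3L)\quad\Longrightarrow\quad\rho_j\le\delta_n.\tag{3.3}$$

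In either case, attach to each pair $(j,Q)$ the component of Lemma 2.7 with parameters $\varepsilon_j$, $Q$ and $\Delta_Q$. By (2.10), the components of $\mathcal Q_j$ contribute at most $K2^{-j}$ to $\sum\|g\|^2$ and to $\sum\|p(\mu)\|^2$, uniformly in $\mu$. So Lemma 2.6 provides a problem.

Now fix $\lambda$, taken in $E$ in case (i). Choose $Q_j\in\mathcal Q_j$ containing $\lambda$, and write $\rho_j=|Q_j|$ and $\Delta_j=\Delta_{Q_j}$. Both tend to $0$. Let $N_j$ be the first $n$ with $\alpha_n\le\Delta_j$, and put $N_j'=N_j+\lceil1/\Delta_j\rceil$. For large $j$, regularity gives

$$\sum_{N_j\le n<N_j'}\alpha_n\le2,\qquad\alpha_n\ge\frac{\Delta_j}{1+3L}\quad(n\le N_j').\tag{3.4}$$

Pass to a subsequence and relabel it so that (3.4) holds, $\lambda+\rho_1<2\beta$, $\rho_{j+1}\le\rho_j/2$ and $N_j'<N_{j+1}$. Let $\lambda_n-\lambda$ decrease linearly from $\rho_j$ to $\rho_{j+1}$ on $[N_j,N_j']$. Let it be constant before and between these intervals.

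Then (2.11) holds on $[N_j,N_j']$, so the component of $Q_j$ is excited after every time $N\le N_j$. By Lemma 2.6, the scheme diverges.

It remains to check the tolerance. If $j$ is the first index with $n\le N_j'$, then $\lambda_n-\lambda\le\rho_j$. In case (i), (3.4) gives $\rho_j=\Delta_j^{1/(1+d)}\le K\alpha_n^{1/(1+d)}$. In case (ii), (3.3) and (3.4) give $\rho_j\le\delta_n$. □

If C4 is assumed in place of monotonicity, the tolerance of Theorem 3.1(i) is already optimal.

**Theorem 3.3.** *There is a problem in $\ell^2$ with the following property. Let $\{\alpha_n\}$ satisfy C1–C3, let $\delta_n>0$ with $\delta_n/\alpha_n\to\infty$, and let $\lambda\in(0,2\beta)$. Then (1.1) diverges for some sequence $\lambda_n\to\lambda$ that satisfies C4 and $|\lambda_n-\lambda|\le\delta_n$.*

*Proof.* We use slow rotations and let the step sizes resonate with them. For each sufficiently large $j$ put $\rho=2^{-j}$, $\omega=\rho^4$ and $\varepsilon=j^2\omega$. For each $c\in\rho\mathbb Z\cap[0,2\beta]$ let $Q=[c-\rho,c+\rho]$ and $h(s)=\min\{1,\operatorname{dist}(s,\rho Q)\}$, where $\rho Q=\{\rho\mu:\mu\in Q\}$. Define

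$$g=(\rho,\varepsilon),\qquad U(s,w)=\big(0,\;e^{\mathrm i\omega}\cos h(s)\,\Pi(w-\varepsilon c)\big),$$

where $\Pi$ is the projection onto the closed unit disc. By (2.3), $U$ is nonexpansive.

For $\mu\in[0,2\beta]$ put

$$\zeta=e^{\mathrm i\omega}\cos h(\rho\mu),\qquad y=\frac{\varepsilon(\mu-c)}{1-\zeta},\qquad t=\operatorname{dist}(\mu,Q).$$

Since $j$ is large, $h(\rho\mu)=\rho t$. We have $|1-\zeta|\ge\sin\omega\ge\rho^4/2$ and $|1-\zeta|\ge1-\cos(\rho t)\ge\rho^2t^2/3$. The geometric mean of these bounds gives $|1-\zeta|\ge\rho^3t/3$. As $|\mu-c|\le\rho+t$, we get

$$|y|\le5\varepsilon/\rho^3=5j^2\rho\le1 .$$

Hence $p(\mu)=(0,\zeta y)$ completes a component. There are $O(2^j)$ components for each $j$, and $\|g\|^2+\|p(\mu)\|^2\le Kj^44^{-j}$ for each of them. So Lemma 2.6 provides a problem.

Given $\lambda$, choose for each $j$ an interval $Q$ with $\lambda$ in its interior. We shall also choose a block $I=I_{k_j}$, with $k_j$ strictly increasing, and set

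$$\lambda_n=\lambda+\frac{10}\varepsilon\alpha_n\cos n\omega\qquad(n\in I).$$

Outside these blocks let $\lambda_n=\lambda$. If $k_j$ is large enough, the following hold.

- On $I$ we have $\lambda_n\in Q\cap(0,2\beta)$ and $|\lambda_n-\lambda|\le\delta_n$.
- By C1 and C3, the block contributes at most $(10/\varepsilon)(2\omega+o(1))\le30/j^2$ to the sum in C4.
- By C1, C3 and summation by parts, $\big|\sum_{n\in I}\alpha_ne^{-2\mathrm in\omega}\big|<1/10$.

Thus C4 holds, $\lambda_n\to\lambda$, and

$$\Big|\sum_{n\in I}\varepsilon(\lambda_n-\lambda)e^{-\mathrm in\omega}\Big|=5\Big|\sum_{n\in I}\alpha_n(1+e^{-2\mathrm in\omega})\Big|>\frac92.\tag{3.5}$$

Suppose that $z_n=(s_n,w_n)$ satisfies (2.8) for the component of $Q$, with $N\le\min I-2$. Write $p(\lambda)=(0,w^*)$. We have $s_n=0$ for $n>N$, and $\Pi$ is inactive on $I$ because $1/2+\varepsilon\rho\le1$. So

$$w_n-w^*=e^{\mathrm i\omega}\big(w_{n-1}-w^*-\alpha_{n-1}w_{n-1}+\varepsilon(\lambda_n-\lambda)\big)\qquad(n\in I).$$

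Multiply by $e^{-\mathrm i(n+1)\omega}$ and sum over $I$. Since $|w_n-w^*|\le3/2$ and $\sum_{n\in I}\alpha_{n-1}|w_{n-1}|\le3/2$, the left side of (3.5) is at most $9/2$. This contradiction shows that the component is excited after time $N$. Lemma 2.6 completes the proof. □

For harmonic weights, the characterization holds for one explicit schedule.

**Corollary 3.4.** *Let $0<\tau<1$, $\alpha_n=1/(n+2)$, and $\lambda_n=\lambda+(n+2)^{-\tau}$ for all large $n$. Let $E\subset(0,2\beta)$. There is a problem for which (1.1) diverges for every $\lambda\in E$ if and only if*

$$\mathcal H^{1/\tau-1}(E)=0.$$

*In particular, for $\tau=1/2$ every problem gives strong convergence for almost every $\lambda$, while for each $\tau<1/2$ some problem gives divergence for every $\lambda$.*

*Proof.* Put $d=1/\tau-1$. Necessity follows from Theorem 3.1(ii) if $d\le1$, and is trivial if $d>1$.

For sufficiency, use the problem built from (3.2) with $\Delta_Q=|Q|^{1+d}$. If $d>1$, fine uniform partitions of $[0,2\beta]$ satisfy (3.2). Let $\lambda\in Q\in\mathcal Q_j$ and $\rho=|Q|$. Let $N_1$ and $N_2$ be the first indices with $\alpha_n^\tau\le\rho$ and $\alpha_n^\tau\le\rho/2$, respectively. For large $j$ and $n\ge N_1$,

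$$0\le\lambda_n-\lambda_{n+1}\le\alpha_n^{1+\tau}\le\rho\Delta_Q.$$

As $j\to\infty$, we have $\alpha_{N_1}^\tau/\rho\to1$ and $\sum_{N_1\le n<N_2}\alpha_n\to(\log2)/\tau$. Thus (2.11) holds for large $j$, and Lemma 2.6 applies. □

The exponent $1/2$ is critical already in the plane.

**Example 3.5.** Use the sequences of Corollary 3.4 with $\tau<1/2$. For $j\ge j_0\ge3$ put $l_j=2^{-j!}$ and $\rho_j=2^{-j}l_j$, and let

$$h(s)=\sup_{j\ge j_0}\big(2\rho_j-\operatorname{dist}(s,l_j\mathbb Z)\big)_+ .$$

Take $C=[0,2\beta]\times[0,1]$, $S(s,w)=(0,w\cos h(s))$, $B\equiv(-1,0)$, $f\equiv(0,1)$, $A=I$ and $\gamma=1$. By (2.3), this is a problem. For $n\ge1$ we have $x_n=(0,w_n)$, where

$$w_{n+1}=\alpha_n+(1-\alpha_n)w_n\cos h(\lambda_n).$$

Choose a point of $l_j\mathbb Z$ in $[\lambda+l_j,\lambda+2l_j]$. For large $j$, the step sizes stay within $\rho_j$ of it for at least $K^{-1}2^{-j}l_j^{-1/\tau}$ consecutive indices. During this time $\cos h(\lambda_n)\le1-\rho_j^2/3$ and $\alpha_n\le(3l_j)^{1/\tau}$. At its end,

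$$w_n\le\exp\big(-K^{-1}8^{-j}l_j^{2-1/\tau}\big)+K4^jl_j^{1/\tau-2}.$$

Hence $\liminf w_n=0$.

Now suppose that $\operatorname{dist}(\lambda,l_j\mathbb Z)\ge3\rho_j$ for all $j\ge j_0$. This excludes a subset of $(0,2\beta)$ of measure $O(2^{-j_0})$. For large $j$ and $n\ge N_j:=\lceil\rho_j^{-1/\tau}\rceil$ we have $h(\lambda_n)\le2\rho_{j+1}$, so

$$1-w_{n+1}\le(1-\alpha_n)(1-w_n)+2\rho_{j+1}^2.$$

Therefore $1-w_{jN_j}\le2/j+2jN_j\rho_{j+1}^2\to0$, and $\limsup w_n=1$. By taking $j_0$ large, we obtain divergence on a set of values $\lambda$ whose measure is as close to $2\beta$ as we wish.

## 4. Applications

Klin-eam and Suantai applied their theorem to strict pseudocontractions and to zeros of inverse-strongly monotone mappings. We give counterparts that need no common solution. A mapping $T:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in C.$$

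**Theorem 4.1.** *Let $C$ be bounded, let $S,A,f,\gamma$ be as in Section 1, and let $T:C\to C$ be $k$-strictly pseudocontractive. For almost every $\lambda\in(0,1-k)$ the following holds. If $\{\alpha_n\}$ is regular and $\{\lambda_n\}\subset(0,1-k)$ is monotone with $\lambda_n-\lambda=O(\sqrt{\alpha_n})$, then*

$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)S((1-\lambda_n)x_n+\lambda_nTx_n)\big)$$

*converges strongly to the solution of (1.2) with $T_\lambda=S((1-\lambda)I+\lambda T)$.*

*Proof.* The mapping $B=I-T$ is $\frac{1-k}2$-inverse-strongly monotone, and $x-\mu Bx\in C$ for $x\in C$ and $0<\mu<1-k$. Apply Theorem 3.1(ii) with $d=1$. □

In the second application, $\lambda$ weights one operator against another. Varying it is a continuation method of the kind considered in [8], here with an anchor.

**Theorem 4.2.** *Let $M$ be a maximal monotone operator on $H$ with bounded domain, let $B:H\to H$ be $\beta$-inverse-strongly monotone, and let $u\in H$ and $0<d\le1$. For $\mathcal H^d$-almost every $\lambda\in(0,2\beta)$ the following holds. If $\{\alpha_n\}$ is regular and $\{\lambda_n\}$ is monotone with $\lambda_n-\lambda=O(\alpha_n^{1/(1+d)})$, then*

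$$x_{n+1}=\alpha_nu+(1-\alpha_n)(I+M)^{-1}(x_n-\lambda_nBx_n)\tag{4.1}$$

*converges strongly to the projection of $u$ onto $(M+\lambda B)^{-1}0$. Moreover, both parts of Theorem 3.2 hold for schemes of the form (4.1).*

*Proof.* Let $D$ be a closed ball containing $u$ and the domain of $M$. Then $x_n\in D$ for $n\ge1$. Let $C$ be a closed ball containing $x-\mu Bx$ for all $x\in D$ and $\mu\in[0,2\beta]$. With $S=(I+M)^{-1}$, $A=I$, $\gamma=1$ and $f\equiv u$, the scheme (4.1) agrees with (1.1) for $n\ge1$, and $F(T_\lambda)=(M+\lambda B)^{-1}0$. The first assertion follows from Theorem 3.1(ii).

For the second assertion we use the notation of the proof of Lemma 2.6. The components in Theorem 3.2 are firmly nonexpansive, so $U=(I+M_0)^{-1}$ for a maximal monotone operator $M_0$. The domain of $M_0$ contains $(p_i(0))$, an interior point of $D$. By Rockafellar's sum theorem [15], $M=M_0+N_D$ is maximal monotone, where $N_D$ is the normal cone operator. Its domain is bounded.

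Take $u=0$ and $B\equiv-g$. Then $z_n=(I+M)^{-1}(x_n+\lambda_ng)$ satisfies

$$z_n=U(x_n+\lambda_ng-\kappa_nz_n),$$

where $\kappa_n\ge0$, and $\kappa_n=0$ if $z_n$ is interior to $D$. Firm nonexpansiveness of $U_i$ gives

$$(1+\kappa_n)\|z_n^i-p_i(\lambda_n)\|\le\|x_n^i-p_i(\lambda_n)\|+\kappa_n\|p_i(\lambda_n)\| .$$

So (2.9) holds with $1-\alpha_n'=(1-\alpha_n)/(1+\kappa_n)$. If $x_n\to x$ strongly, then as before $\|x\|\le2R$ and $z_n\to x$. Hence $\kappa_n=0$ for large $n$, and for some $N$ all but finitely many coordinates satisfy (2.8). The conclusion of Lemma 2.6 therefore holds for (4.1), and the proof of Theorem 3.2 applies unchanged. □

## References

[1] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[2] G. Marino and H. K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

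[3] H. Iiduka and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings," *Nonlinear Analysis*, vol. 61, pp. 341–350, 2005.

[4] J. Chen, L. Zhang, and T. Fan, "Viscosity approximation methods for nonexpansive mappings and monotone mappings," *Journal of Mathematical Analysis and Applications*, vol. 334, pp. 1450–1461, 2007.

[5] C. Klin-eam and S. Suantai, "A new approximation method for solving variational inequalities and fixed points of nonexpansive mappings," *Journal of Inequalities and Applications*, vol. 2009, Article ID 520301, 2009.

[6] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[7] R. May and Z. Bin Ali, "On the strong convergence of a perturbed algorithm to the unique solution of a variational inequality problem," arXiv:2102.05861.

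[8] J.-B. Fest, T. Heikkilä, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, and G. Sarnighausen, "On a fixed-point continuation method for a convex optimization problem," arXiv:2212.12256.

[9] H. H. Bauschke, P. L. Combettes, and S. Reich, "The asymptotic behavior of the composition of two resolvents," *Nonlinear Analysis*, vol. 60, pp. 283–301, 2005.

[10] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "Asymptotic behavior of compositions of under-relaxed nonexpansive operators," arXiv:1304.7078.

[11] J. E. Littlewood, "On a theorem of Fatou," *Journal of the London Mathematical Society*, vol. 2, pp. 172–176, 1927.

[12] A. Nagel, W. Rudin, and J. H. Shapiro, "Tangential boundary behavior of functions in Dirichlet-type spaces," *Annals of Mathematics*, vol. 116, pp. 331–360, 1982.

[13] M. Struwe, "The existence of surfaces of constant mean curvature with free boundaries," *Acta Mathematica*, vol. 160, pp. 19–64, 1988.

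[14] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *Journal of Differential Equations*, vol. 26, pp. 347–374, 1977.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.
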